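# Point-to-Point Maneuvers Along Nondegenerate Equilibrium Manifolds: A Chow–Rashevskii Theorem with Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which paths of equilibria of a control-affine system can be followed by slow motions. The equilibria are assumed to form a nondegenerate manifold, as they do wherever the Jacobian $[A,B]$ has full row rank, and as they do for driftless systems. The system is assumed to be either real-analytic or accessible along the path. Such a manifold carries a natural distribution, and we show that an immersed smooth path can be followed if, and only if, it is tangent to this distribution. No controllability, stabilizability or hyperbolicity of the linearization is required. If the distribution is bracket generating, two locally controllable equilibria can be joined exactly, by a motion arbitrarily close to any path between them on the manifold. In the full-rank case, the linearly stabilizable ends of any embedded arc are joined by a heteroclinic point-to-point maneuver. Under accessibility, this maneuver can be orbitally stabilized with margins polynomial in its speed. The conclusions can fail for smooth systems that are neither analytic nor accessible. The results cover any degree of underactuation, and are applied to the non-prehensile rolling of a ball on analytic frames in two and three dimensions.

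## 1 Introduction

A *point-to-point* (PtP) motion takes a system from one state of rest to another. Sætre and Shiriaev (2021) showed how a known PtP maneuver can be turned into a stable heteroclinic orbit by one continuous static feedback. They also gave conditions for planning such a maneuver in an *underactuated mechanical system* (UMS) with one passive degree of freedom. These ask the designer to find a synchronization function for which an integral vanishes and an inertial coefficient has no zeros (a variant permits one zero). This leaves a basic question open: between which equilibria do PtP maneuvers exist?

A natural candidate for a maneuver is a *path of equilibria*. It is found by statics alone, and constraints are easily checked along it. It is not a solution of the dynamics, however. One needs to know whether the system can stay near it by moving slowly.

This is known under assumptions on the linearization at *every* point of the path. The quasi-static deformation method (Coron and Trélat, 2004) uses the Kalman rank condition, as does the result of Colonius et al. (2022, Thm. 5.6) on control sets. Singular perturbation theory uses hyperbolicity instead (Fenichel, 1979). Driftless systems satisfy neither assumption, and are treated separately by the Chow–Rashevskii theorem (Agrachev and Sachkov, 2004, Ch. 5) and its dynamic versions (Bloch et al., 1992).

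These assumptions often fail. With one input, loss of linear controllability has codimension one, and so is to be expected along a path (Panagiotopoulos et al., 2022); see Kang et al. (2003) for the local theory of such points. When eigenvalues cross the imaginary axis, every solution may leave the path, however slowly a parameter is swept (Shishkova, 1973; Neishtadt, 1987). Other general criteria address different questions. Bracket conditions such as those of Sussmann (1987) and Beauchard and Pozzoli (2026) concern small-time controllability, while recurrence arguments (Bonnard, 1981) do not keep the motion near a given path.

**Contributions.** We show that these assumptions on the linearization can be removed. Although the linearization at each equilibrium may be uncontrollable, the linearization along a suitably chosen slow motion is controllable, at a cost only polynomial in the inverse speed. Since the dynamics can be solved approximately to any power of the speed, the remaining error can be cancelled exactly. For a nondegenerate equilibrium manifold of an analytic or accessible system, we obtain:

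1. A necessary and sufficient condition for an immersed path of equilibria to be followed by slow motions; see Theorem 1 in Section 4.
2. An exact rest-to-rest controllability theorem for bracket-generating distributions and locally controllable endpoints. It contains both the Chow–Rashevskii theorem and the finite-dimensional quasi-static deformation theorem; see Theorem 2.
3. Existence of PtP maneuvers along full-rank arcs with linearly stabilizable ends, with polynomial stability margins under accessibility; see Theorem 3, and Corollary 1 in Section 5 for UMSs.
4. Rest-to-rest rolling of a ball between almost any two points of a closed analytic frame, including reorientation in three dimensions; see Propositions 4 and 5 in Section 6.

The proofs are collected in the Appendix.

**Notation.** $I_n$ is the identity matrix and $\operatorname{col}(x,u)=[x^{\mathsf T},u^{\mathsf T}]^{\mathsf T}$. The matrix $\Pi=[I_n,0]$ extracts $x$ from $\operatorname{col}(x,u)$. A prime denotes $d/ds$, and $Dh$ is the Jacobian of $h$. Smooth means $\mathcal C^\infty$, and $\succeq$ is the order on symmetric matrices. The letter $C$ denotes positive constants, independent of the speed $\epsilon$, which may change from line to line.

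## 2 Problem formulation

Consider the system
$$
\dot x=f(x)+B(x)u=:F(w),\qquad w=\operatorname{col}(x,u), \tag{1}
$$
with $x$ in an open subset of $\mathbb R^n$ and $u\in\mathbb R^m$. Both $f$ and $B=[b_1,\dots,b_m]$ are smooth, and $B$ has rank $m\ge1$. A *motion* is a solution $w(\cdot)$ of (1) with piecewise continuous $u$. We write
$$
J(w):=DF(w)=[A(w),B(x)],\qquad A(w)=Df(x)+\sum_i u_iDb_i(x).
$$
The system is *analytic* if $f$ and $B$ are real-analytic. It is *accessible* at $x$ if the Lie algebra generated by $f,b_1,\dots,b_m$ spans $\mathbb R^n$ at $x$.

**Definition 1.** A smooth submanifold $\mathcal E\subset F^{-1}(0)$ is a **nondegenerate equilibrium manifold** if, for all $w\in\mathcal E$,

- **N1** $T_w\mathcal E=\ker J(w)$;
- **N2** the space $\mathcal D_w:=\{h\in\ker J(w):\ \Pi h\in\operatorname{Im}J(w)\}$ has dimension $m$.

A path in $\mathcal E$ is **horizontal** if it is tangent to the distribution $\mathcal D$.

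Let $d:=n-\operatorname{rank}J$, so that $\dim\mathcal E=m+d$. Since $\mathcal D_w$ is cut out of $\ker J$ by $d$ equations, its dimension is always at least $m$. Thus **N2** is equivalent to
$$
\Pi\ker J+\operatorname{Im}J=\mathbb R^n. \tag{2}
$$

Two cases are worth noting. Call an equilibrium *regular* if $\operatorname{rank}J=n$. The regular equilibria always form a nondegenerate manifold, with $d=0$ and $\mathcal D=T\mathcal E$, so every path in it is horizontal. If instead $f\equiv0$, then $\mathcal E=\{u=0\}$ is nondegenerate and $\mathcal D$ is spanned by $b_1,\dots,b_m$.

**Definition 2.** A smooth path $c:[0,1]\to\mathcal E$ is **realizable** if there is a $C$ such that, for every sufficiently large $T$, some $\mathcal C^1$ motion $w_T$ satisfies
$$
\|w_T(t)-c(t/T)\|+\|T\dot w_T(t)-c'(t/T)\|\le C/T,\qquad t\in[0,T]. \tag{3}
$$

We also recall the notion of a maneuver used by Sætre and Shiriaev (2021).

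**Definition 3.** Let $w_\alpha\ne w_\omega$ be linearly stabilizable equilibria. Functions $w_\star=\operatorname{col}(x_\star,u_\star)$ and $\rho$ on $[0,1]$ form an **$s$-parameterized PtP maneuver** between them if

- **P1** $x_\star$ is injective and $\mathcal C^2$, and $u_\star,\rho$ are $\mathcal C^1$;
- **P2** $w_\star(0)=w_\alpha$ and $w_\star(1)=w_\omega$;
- **P3** $\rho(0)=\rho(1)=0$, and $\rho>0$ on $(0,1)$;
- **P4** $x_\star'$ is nowhere zero;
- **P5** $\rho\,x_\star'=F(w_\star)$.

Its *orbit* is $\mathcal O:=x_\star([0,1])$.

**Problem 1.** Determine which paths in $\mathcal E$ are realizable. Determine also when the ends of a path can be joined exactly, near that path, by a finite-time motion or by a PtP maneuver.

Note that any state–control constraint which holds on a neighborhood of the path is respected by all motions sufficiently close to it.

## 3 Preliminaries

### 3.1 Formal slow solutions

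A curve $w(s)$, traversed according to $\dot s=\epsilon v(s)$, is a motion if
$$
\epsilon v(s)\,\Pi w'(s)=F(w(s)). \tag{4}
$$
Given a smooth path $c$ in a nondegenerate $\mathcal E$, we treat two cases together.

- **Case I:** $c$ is horizontal and $v\equiv1$. We extend $c$ horizontally to a compact interval $\mathcal S$ reaching slightly beyond both ends of $[0,1]$.
- **Case II:** $d=0$, $v(s)=s(1-s)$ and $\mathcal S=[0,1]$.

Choose smooth matrices $\ell(s)\in\mathbb R^{d\times n}$ with kernel $\operatorname{Im}J(c(s))$, and $H(s)\in\mathbb R^{m\times(n+m)}$ with rows spanning $\mathcal D_{c(s)}$. A *formal solution* is a power series $\mathbf w=c+\sum_{k\ge1}\epsilon^kw_k(s)$, with smooth coefficients, that satisfies (4) to all orders in $\epsilon$.

**Lemma 1.** *For every $\mathbb R^m$-valued polynomial $\nu(s,\epsilon)$, there is a unique formal solution $\mathbf w_\nu$ such that*
$$
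H(\mathbf w_\nu-c)=\epsilon^3v\,\nu,\qquad \ell(0)\Pi w_k(0)=0\quad(k\ge1). \tag{5}
$$
*The terms $w_1,w_2$ do not depend on $\nu$, and every $w_k$ is polynomial in the coefficients of $\nu$. In Case II, $w_k(0)=w_k(1)=0$ for $k\ge1$.*

These series may diverge, and a small residual in (4) does not by itself imply that a true solution is nearby. Indeed, errors can grow exponentially over the travel time $1/\epsilon$.

### 3.2 Controllability along a slow motion

For an actual or formal curve $w(s)$, let
$$
B_0=B(\Pi w),\qquad B_{j+1}=A(w)B_j-\epsilon vB_j',\qquad \mathcal K_l=[B_0,\dots,B_l]. \tag{6}
$$
Here $\mathcal K_l$ is the time-varying controllability matrix of Silverman and Meadows (1967). Put $\Delta_l[w]:=\det(\mathcal K_l\mathcal K_l^{\mathsf T})$, the sum of the squares of its $n\times n$ minors.

**Lemma 2.** *Let $s_0\in\operatorname{int}\mathcal S$, and let (1) be accessible at $\Pi c(s_0)$. Then, for some $l$ and $\nu$, the power series $\Delta_l[\mathbf w_\nu](s_0)$ is nonzero.*

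Sontag (1992) and Coron (1994) showed that generic trajectories of a strongly accessible system have controllable linearizations. Slow solutions are far from generic, as their fast modes are determined by the slow variables. Lemma 2 says that there are nevertheless enough of them. Its proof uses the module viewpoint of Fliess (1990).

To make the lemma quantitative, let $\hat w$ be $\mathbf w_\nu$ truncated after $\epsilon^N$, and put $\hat A=A(\hat w)$, $\hat B=B(\Pi\hat w)$. Let $\varphi_t$ be the flow of $\dot s=\epsilon v(s)$, and let $\partial_t\Xi=\hat A(\varphi_ts)\Xi$ with $\Xi(0,s)=I_n$. For a fixed $L\ge1$, define
$$
G(t,s):=\Xi(t,s)^{-1}\hat B(\varphi_ts),\qquad W_0(s):=\int_0^L\Big(1-\frac tL\Big)GG^{\mathsf T}\,dt. \tag{7}
$$

**Proposition 1.** *Let (1) be accessible along $c$, and let $\mathcal I\subset\operatorname{int}\mathcal S$ be a compact interval. There are an integer $M\ge1$ and a bounded, finite-dimensional set $\mathcal P$ of polynomials with the following property. For every $N\ge M$ and all sufficiently small $\bar\epsilon>0$, some $\nu\in\mathcal P$ and $\epsilon\in[\bar\epsilon-\bar\epsilon^2,\bar\epsilon]$ give*
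$$
W_0(s)\succeq\epsilon^MI_n\qquad\text{for all }s\in\mathcal I. \tag{8}
$$

The key point is that $M$ does not depend on $N$. The residual can therefore be made much smaller than the Gramian, which leads to exact solutions.

**Proposition 2.** *Let (1) be accessible along $c$. In Case II, let the ends of $c$ also be linearly stabilizable. Then, for all sufficiently small $\bar\epsilon>0$, there is an $\epsilon\in[\bar\epsilon-\bar\epsilon^2,\bar\epsilon]$ for which (4) has a solution $w_\star\in\mathcal C^3[0,1]$ with*
$$
\|w_\star-c-\epsilon w_1-\epsilon^2w_2\|_{\mathcal C^3}\le C\epsilon^3. \tag{9}
$$
*In Case II, $w_\star(0)=c(0)$ and $w_\star(1)=c(1)$.*

### 3.3 Analytic systems

By the theorem of Nagano (1966), the state space of an analytic system is partitioned into connected immersed submanifolds, called *leaves*, whose tangent spaces are spanned by the Lie algebra of $f,b_1,\dots,b_m$. The restriction of (1) to a leaf is accessible everywhere. The next lemma therefore lets us dispense with accessibility.

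**Lemma 3.** *Let (1) be analytic and $c$ horizontal. Then $\Pi c$ is a smooth path in a single leaf. Moreover, $c$ is a horizontal path in a nondegenerate equilibrium manifold of the system restricted to that leaf.*

## 4 Main results

We can now answer the first part of Problem 1.

**Theorem 1.** *Let $c$ be a smooth path in a nondegenerate equilibrium manifold. Suppose that either*

*a) the system (1) is accessible along $c$; or*

*b) the system (1) is analytic, and $c'$ is nowhere zero.*

*Then $c$ is realizable if, and only if, it is horizontal.*

In particular, *every* immersed path of regular equilibria of *every* analytic system (1) is realizable. The following example shows that this is not just a matter of moving slowly enough.

**Example 1.** Consider a controlled version of the example of Shishkova (1973):
$$
\ddot y=u,\qquad \dot z=(y+\mathrm i)z+\dot y^2,\qquad y\in\mathbb R,\ z\in\mathbb C.
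$$
The equilibria $\dot y=u=z=0$ are regular. The $z$-mode is linearly uncontrollable at all of them, and unstable when $y>0$.

Move from $y=-2$ to $y=2$ at constant speed $\epsilon$, and put $E(y)=e^{-(y^2/2+\mathrm iy)/\epsilon}$. Then $d(Ez)/dy=\epsilon E$. Since $\int_{\mathbb R}E=\sqrt{2\pi\epsilon}\,e^{-1/(2\epsilon)}$ and $|E(\pm2)|=e^{-2/\epsilon}$, every solution has, for small $\epsilon$,
$$
|z|_{y=-2}+|z|_{y=2}\ge\epsilon^{3/2}e^{3/(2\epsilon)}.
$$
By Theorem 1, changing the speed by only $O(\epsilon^2)$ yields a solution with $z=O(\epsilon)$ throughout.

Exact transfers require a condition at the two ends. Call an equilibrium $\bar w$ *locally controllable* if, for each neighborhood $\mathcal U$ of $\bar w$, all states sufficiently near $\Pi\bar w$ can be steered to and from $\Pi\bar w$ by finite-time motions in $\mathcal U$. The time need not be small.

**Theorem 2.** *Let $\mathcal E$ be nondegenerate, with $\mathcal D$ bracket generating. Let $c:[0,1]\to\mathcal E$ be a continuous path with locally controllable ends. Suppose that (1) is analytic, or accessible along $c$. Then, for every $\delta>0$, there are a motion $w$ on some $[0,T]$ and a continuous nondecreasing surjection $\vartheta:[0,T]\to[0,1]$ such that*
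$$
x(0)=\Pi c(0),\qquad x(T)=\Pi c(1),\qquad \|w(t)-c(\vartheta(t))\|<\delta\ \text{ on }[0,T].
$$

The condition at the ends can be checked by a rank test.

**Proposition 3.** *A point of a nondegenerate $\mathcal E$ is locally controllable if, at that point, $\mathcal D$ is bracket generating and*
$$
\operatorname{rank}[B,AB,\dots,A^{n-1}B]=\operatorname{rank}[A,B]. \tag{10}
$$

**Remark 1.** For driftless systems (10) always holds, and Theorem 2 becomes the Chow–Rashevskii theorem. For $d=0$ it gives the quasi-static deformation theorem, with the Kalman condition now needed only at the ends. It also covers systems such as
$$
\ddot y=u\in\mathbb R^2,\qquad \dot z=y_1\dot y_2-y_2\dot y_1+\|\dot y\|^2.
$$
Here $\mathcal D$ is given by $dz=y_1dy_2-y_2dy_1$, and (10) holds. Yet no small-time criterion applies, since all motions from the origin have $z(t)\ge0$ for $t\le1$.

We finally turn to PtP maneuvers and their stabilization.

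**Theorem 3.** *Let $c$ be a smooth embedded arc of regular equilibria with linearly stabilizable ends.*

*a) Suppose that (1) is analytic, or accessible along $c$. Then, for a set of $\epsilon>0$ accumulating at zero, the ends are joined by an $s$-parameterized PtP maneuver with*
$$
\rho(s)=\epsilon s(1-s),\qquad \|w_\star-c\|_{\mathcal C^3}\le C\epsilon.
$$

*b) Suppose that (1) is accessible along $c$. Then there are $M,\mu>0$, independent of $\epsilon$, such that each of these maneuvers admits a feedback*
$$
u=u_\star(p(x))+K(p(x))\big(x-x_\star(p(x))\big),\qquad \|K\|\le C\epsilon^{-M}, \tag{11}
$$
*which is locally Lipschitz near $\mathcal O$, has $p(x_\star(s))=s$, and gives*
$$
\operatorname{dist}(\mathcal O,x(t))\le\epsilon^{-M}e^{-\mu t}\operatorname{dist}(\mathcal O,x(0)),\qquad t\ge0, \tag{12}
$$
*whenever $\operatorname{dist}(\mathcal O,x(0))\le\epsilon^{5M}$.*

The form (11) is that of Sætre and Shiriaev (2021), with the projection operator $p$ of Hauser and Hindman (1995). We obtain the gains explicitly from the weighted Gramian (7), as in Komornik (1997). What is new in b) is that the margins are polynomial in $\epsilon$, even if the maneuver spends a time of order $1/\epsilon$ near equilibria that cannot be stabilized.

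## 5 Planning point-to-point maneuvers for any degree of underactuation

Consider a UMS
$$
\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\mathbf G(q)=\mathbf B_uu, \tag{13}
$$
where $q\in\mathbb R^{n_q}$, $\mathbf M\succ0$, $\mathbf C$ is linear in $\dot q$, and the constant matrix $\mathbf B_u$ has any rank $m<n_q$. Let $\mathbf B_u^\perp$ be a left annihilator of $\mathbf B_u$ of maximal rank, and put $\gamma:=\mathbf B_u^\perp\mathbf G$. The system can be held at rest precisely where $\gamma=0$. Let $\mathcal Q$ be the $m$-dimensional manifold of such configurations at which $D\gamma$ has rank $n_q-m$.

**Corollary 1.** *Let (13) be analytic, and let $\Phi_0:[0,1]\to\mathcal Q$ be a smooth embedded arc whose end equilibria are linearly stabilizable. Put $v=s(1-s)$. Then, for a set of $\epsilon>0$ accumulating at zero, the ends are joined by a PtP maneuver with $\rho=\epsilon v$ and $x_\star=\operatorname{col}(\Phi,\rho\Phi')$, to which Theorem 3b) applies. Its synchronization function is $\Phi=\Phi_0+\epsilon^2\Phi_2+O(\epsilon^3)$, where*
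$$
D\gamma(\Phi_0)\Phi_2=-\mathbf B_u^\perp\big[\mathbf M(\Phi_0)(vv'\Phi_0'+v^2\Phi_0'')+v^2\mathbf C(\Phi_0,\Phi_0')\Phi_0'\big]. \tag{14}
$$

**Remark 2.** Any two linearly stabilizable rest configurations in one component of $\mathcal Q$ are thus joined by a maneuver. Between the ends, the only condition is static, and does not involve the inertia. The arc may also pass through folds, where the actuated coordinates cease to parameterize $\mathcal Q$. By Sard's theorem, all zeros of $\gamma$ lie in $\mathcal Q$ after almost any constant force is added to $\mathbf G$.

## 6 Application to non-prehensile manipulation

### 6.1 A ball on a planar frame

Consider a ball rolling on a frame that is rotated in a vertical plane by one motor (Lynch et al., 1998; Surov et al., 2015). The ball has mass $m_b$, radius $r_b$ and inertia $J_b>0$. Relative to the frame, its center traces an analytic curve $\vec\sigma(\zeta)$, with arc length $\zeta$. Let $\psi$ be the tangential angle of this curve, $\kappa=d\psi/d\zeta$ its curvature, and $\vec n=\operatorname{col}(-\sin\psi,\cos\psi)$ the normal pointing away from the frame. We assume a single point of contact and $1+r_b\kappa>0$.

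With $\theta$ the angle of the frame and $q=\operatorname{col}(\theta,\zeta)$, the model in Sætre and Shiriaev (2021, Sec. 6) has the form (13), where $\mathbf B_u=\operatorname{col}(1,0)$ and
$$
\mathbf M_{21}=-m_b\vec\sigma\cdot\vec n-\frac{J_b}{r_b},\qquad \mathbf M_{22}=m_b+\frac{J_b}{r_b^2},\qquad \gamma=m_bg\sin(\theta+\psi).
$$
The ball rests on top of the frame when $\theta=-\psi(\zeta)$. Define
$$
\alpha_0:=\mathbf M_{22}-\kappa\mathbf M_{21}=m_b(1+\kappa\,\vec\sigma\cdot\vec n)+\frac{J_b}{r_b^2}(1+r_b\kappa). \tag{15}
$$

**Proposition 4.** *The rest state at $\zeta$ is linearly stabilizable if, and only if, $\alpha_0(\zeta)\ne0$. On a closed frame this excludes only finitely many points. For every positive friction coefficient, any two such rest states are joined by an exponentially orbitally stabilizable PtP maneuver along which the ball neither slips nor loses contact.*

### 6.2 The "butterfly" robot

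The edge of this frame has polar radius $a-b\cos2\phi$ at the polar angle $\phi$, with $a=0.114$ and $b=0.039$. At its concave waist, $\alpha_0>0$. At a wing tip the radius of curvature is $\varrho=(a+b)^2/(a+5b)$, and (15) gives
$$
\alpha_0=\frac{m_b\varrho}{\varrho+r_b}\Big(\frac{J_b}{m_br_b^2}-\frac{4b}{a+b}\Big),\qquad \frac{4b}{a+b}\approx1.02.
$$
The parameters of Sætre and Shiriaev (2021) give $J_b/(m_br_b^2)\approx1.63$, so this value is positive. For a solid ball rolling on its outer surface, however, the ratio is $2/5$.

In that case $\alpha_0$ changes sign between the waist and the tip. At a zero, the linearization has the uncontrollable eigenvalue $\sqrt{m_bg/|\mathbf M_{21}|}>0$. Both the Kalman condition along the path and the requirement of a nonvanishing inertial coefficient then fail, while Proposition 4 still provides the maneuver.

### 6.3 A ball on a spatial frame

Now let the frame be a rigid body, turned about a fixed point by three torques. A homogeneous ball rolls on it without slipping or twisting. Numerical planning of spatial rolling is studied by Woodruff and Lynch (2021).

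The ball's center traces a closed connected analytic surface $\Sigma$. We again assume a single point of contact, and $1+r_b\kappa_i>0$ for both principal curvatures of $\Sigma$. If $R_f$ is the frame's orientation and $R_b$ the ball's orientation relative to the frame, then
$$
\dot R_b=r_b^{-1}[\vec n\times\dot{\vec\sigma}]_\times R_b, \tag{16}
$$
where $[\cdot]_\times$ is the cross-product matrix. The rest states have $R_f\vec n$ pointing vertically upward. Here $d=3$, so none of them is linearly stabilizable.

**Proposition 5.** *Suppose the frame's Gaussian curvature is not identically $1/r_b^2$. There is a proper analytic subset $\Sigma_0\subset\Sigma$ such that any two rest states with $\vec\sigma\notin\Sigma_0$, and with arbitrary orientations $R_b$, are joined by a finite-time motion. The motion can be chosen to maintain contact for any given positive coefficients of sliding and twisting friction.*

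## 7 Discussion

**Are the hypotheses needed?** One cannot drop both analyticity and accessibility.

**Proposition 6.** *There is a smooth single-input system on $\mathbb R^6$, and a segment of regular equilibria with linearly controllable ends, for which the conclusions of Theorems 1, 2 and 3 all fail.*

Nor can nondegeneracy be dropped. For $\dot x_1=u$, $\dot x_2=x_2^2-x_1^2$, the line of equilibria $x_1=x_2$ violates **N1** only at the origin. It cannot be followed upward through that point, since $\{x_2\le0\}$ is forward invariant. For $\dot x_1=u$, $\dot x_2=x_3$, $\dot x_3=0$, only **N2** fails. Every path of equilibria is then tangent to $\mathcal D$, but only those with $x_2$ affine in $s$ are realizable.

**Size of the margins.** Consider $\dot x_1=u$, $\dot x_2=x_2+x_1^2$, whose equilibria are all regular. No other equilibrium can be reached from the origin, so Theorem 2 needs a condition at the ends.

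A bounded maneuver with $|\dot x_1|\le\epsilon$ and $x_1(0)=0$ has $x_2(0)=-\int_0^\infty e^{-t}x_1^2\,dt\ge-2\epsilon^2$. Every state with $x_2>0$ diverges under any control. Hence the region of attraction in Theorem 3 must in general shrink at least like a power of $\epsilon$. Our exponent $M$ is not claimed to be optimal.

**Scope.** The results concern equilibria joined by a path of equilibria. They do not address transfers between different components, such as the swing-up of a pendulum on a cart. As with the original controller, states near $x_\star(0)$ may converge to that point under (11).

## 8 Conclusion

On a nondegenerate equilibrium manifold of an analytic or accessible system, the immersed paths that can be followed slowly are exactly the horizontal ones. This gives a common extension of the Chow–Rashevskii and quasi-static deformation theorems. For analytic mechanical systems with any degree of underactuation, it reduces the existence of an orbitally stabilizable PtP maneuver to finding a regular path of rest configurations between two linearly stabilizable ends.

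## A Appendix

### A.1 Proof of Lemma 1

Write $J=J(c(s))$, $w_0=c$ and $\epsilon^3v\nu=\sum_k\epsilon^ky_k$. The coefficient of $\epsilon^k$ in (4) is
$$
Jw_k=a_k:=v\Pi w_{k-1}'-r_k. \tag{A.1}
$$
Here $r_1=0$ and $r_2=\frac12D^2F(c)[w_1,w_1]$. For $k\ge2$, the term $r_{k+1}$ is $D^2F(c)[w_1,w_k]$ plus a polynomial in $w_1,\dots,w_{k-1}$.

The map $h\mapsto(Jh,\ell\Pi h,Hh)$ is injective, since $H$ is injective on $\mathcal D$. By counting dimensions, its image is $\operatorname{Im}J\times\mathbb R^d\times\mathbb R^m$. Let $[E_1,E_2,E_3]$ be a smooth left inverse. Equation (A.1) is solvable exactly when $\ell a_k=0$, and its solutions with $Hw_k=y_k$ are then
$$
w_k=E_1a_k+E_2z_k+E_3y_k, \tag{A.2}
$$
with $z_k=\ell\Pi w_k$ arbitrary.

In Case II there is no solvability condition and no $z_k$. All claims follow by induction, using $v(0)=v(1)=0$.

In Case I, horizontality gives $\ell a_1=0$. The condition $\ell a_{k+1}=0$ reads
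$$
z_k'=\ell'\Pi w_k+\ell r_{k+1},
$$
with $w_k$ given by (A.2). For $k\ge2$ this differential equation is affine in $z_k$. For $k=1$ its quadratic part is $\frac12\ell D^2F(c)[h,h]$, with $h=E_2z_1\in\ker J$. By **N1**, $h$ is the velocity of a curve in $\mathcal E$. Differentiating $F=0$ twice along this curve gives $D^2F(c)[h,h]\in\operatorname{Im}J$, so the quadratic part vanishes.

Each $z_k$ is thus uniquely determined on all of $\mathcal S$ by $z_k(0)=0$. As $y_1=y_2=0$, the terms $w_1,w_2$ do not depend on $\nu$. Neither, therefore, does the linear part of the equation for any $z_k$. Polynomial dependence on $\nu$ follows by induction. ∎

### A.2 Proof of Lemma 2

Let $c(s_0)=\operatorname{col}(\bar x,\bar u)$, and identify smooth functions with their Taylor series. Let $\mathcal A$ be the ring of formal power series that each involve finitely many of the variables $x-\bar x,\ u-\bar u,\ u^{(1)},u^{(2)},\dots$. With $u^{(0)}=u$, it carries the derivation
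$$
\mathsf d=F\cdot\partial_x+\sum_{k\ge0}u^{(k+1)}\cdot\partial_{u^{(k)}}.
$$
Let $\mathbb S=\mathbb R[[s-s_0,\epsilon]]$, with fraction field $\mathbb K$ and derivation $\partial=\epsilon v\,d/ds$. Substituting $\mathbf w_\nu$, with $u^{(k)}\mapsto\partial^ku$, defines a homomorphism $\mathrm{ev}_\nu:\mathcal A\to\mathbb S$. It preserves constant terms, and $\mathrm{ev}_\nu\circ\mathsf d=\partial\circ\mathrm{ev}_\nu$ by (4). Hence the ideal $\mathfrak a:=\bigcap_\nu\ker\mathrm{ev}_\nu$ is stable under $\mathsf d$.

*Step 1: $\mathfrak a$ is stable under all components of every $\partial_{u^{(k)}}$.* Fix $\phi\in\mathfrak a$ and $\nu$. For a polynomial $\theta(s)\in\mathbb R^m$, let $\operatorname{col}(\xi,\upsilon)$ be the derivative of $\mathbf w_{\nu+\lambda\theta}$ at $\lambda=0$. Differentiating (4), (5) and $\mathrm{ev}_{\nu+\lambda\theta}\,\phi=0$ gives
$$
\partial\xi=A\xi+B\upsilon,\qquad H\operatorname{col}(\xi,\upsilon)=\epsilon^3v\theta, \tag{A.3}
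$$
$$
\mathrm{ev}_\nu(\partial_x\phi)\,\xi+\sum_k\mathrm{ev}_\nu(\partial_{u^{(k)}}\phi)\,\partial^k\upsilon=0, \tag{A.4}
$$
with $A,B$ evaluated along $\mathbf w_\nu$.

Suppose some $\mathrm{ev}_\nu(\partial_{u^{(k)}}\phi)$ is nonzero, and take the largest such $k$. Let $\mathcal Z\subset\mathbb K^{n+m(k+n+1)}$ be the $\mathbb K$-span, over all $\theta$, of the tuples $(\xi,\upsilon,\dots,\partial^{k+n}\upsilon)$.

Apply $\partial^i$ to (A.4) for $i=0,\dots,n$, eliminating derivatives of $\xi$ by (A.3). This gives $n+1$ linear forms vanishing on $\mathcal Z$. They are independent, since the $i$th has order exactly $k+i$ in $\upsilon$. Thus
$$
\dim\mathcal Z\le m(k+n+1)-1.
$$

On the other hand, (A.3) shows that $\big(\partial^i(\epsilon^3v\theta)\big)_{0\le i\le k+n}$ is a fixed $\mathbb K$-linear function of the tuple. These vectors span $\mathbb K^{m(k+n+1)}$. Indeed, they are obtained from $(\theta,\dots,\theta^{(k+n)})$ by a triangular matrix with nonzero diagonal, and $1,s,\dots,s^{k+n}$ have nonzero Wronskian. This contradicts the bound on $\dim\mathcal Z$.

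*Step 2: $\mathfrak a=0$.* The derivations preserving $\mathfrak a$ form a Lie algebra and an $\mathcal A$-module. By Step 1 and stability under $\mathsf d$, they include $F\cdot\partial_x$. They therefore include $b_i=[\partial_{u_i},F\cdot\partial_x]$, then $f$, and then all brackets of these fields. By accessibility, $n$ of these fields form a matrix invertible over $\mathcal A$, so every $\partial_{x_i}$ preserves $\mathfrak a$.

Thus $\mathfrak a$ is stable under all partial derivatives. All its elements have zero constant term, so $\mathfrak a=0$.

*Step 3: a nonzero minor.* Put $\mathsf B_0=B$ and $\mathsf B_{j+1}=A\mathsf B_j-\mathsf d\mathsf B_j$, so that $\mathrm{ev}_\nu\mathsf B_j$ is the matrix $B_j$ of (6). Let $\mathcal V$ be the span of all their columns over the fraction field of $\mathcal A$. It is stable under $\xi\mapsto\mathsf d\xi-A\xi$.

Suppose $\dim\mathcal V<n$. After reordering the coordinates, $\mathcal V$ is the column span of some $\operatorname{col}(I,Z)$. Stability then gives, in block notation,
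$$
\mathsf dZ=A_{21}+A_{22}Z-ZA_{11}-ZA_{12}Z.
$$
If $k\ge0$ were the largest index with $\partial_{u^{(k)}}Z\ne0$, applying $\partial_{u^{(k+1)}}$ to this equation would give $\partial_{u^{(k)}}Z=0$. So $Z$ does not depend on any $u^{(k)}$, and $\mathcal V$ is stable under every $\partial_{u_i}$.

For $\xi(x)\in\mathcal V$ we have $\mathsf d\xi-A\xi=[f,\xi]+\sum_iu_i[b_i,\xi]$. It follows that $[b_i,\xi]$ and $[f,\xi]$ lie in $\mathcal V$. Hence $\mathcal V$ contains the Lie ideal generated by the $b_i$. This ideal spans $\mathbb R^n$ at $\bar x$, by accessibility and $f(\bar x)=-B(\bar x)\bar u$. This is a contradiction, so some $n\times n$ minor of $[\mathsf B_0,\mathsf B_1,\dots]$ is nonzero.

By Step 2, that minor has a nonzero image $\mathfrak m\in\mathbb S$ under some $\mathrm{ev}_\nu$. As $v(s_0)\ne0$, some $\partial^i\mathfrak m$ is nonzero at $s=s_0$. Since $\partial B_j=AB_j-B_{j+1}$, applying $\partial$ to a minor gives $\operatorname{tr}A$ times that minor, minus $n$ other minors. Some minor of some $\mathcal K_l$ is therefore nonzero at $s_0$, and so is the sum of squares $\Delta_l$. ∎

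### A.3 Proof of Proposition 1

Let $\mathcal I^+\subset\operatorname{int}\mathcal S$ be a compact interval containing $\mathcal I$ in its interior.

*Choice of $M$.* A coefficient of $\Delta_l[\mathbf w_\nu]$ that is nonzero at $s_0$ remains so nearby, and $\Delta_l$ remains nonzero if $l$ is increased. Lemmas 1 and 2 and compactness therefore give one $l$, and one finite-dimensional space of polynomials $\nu$, such that $\Delta_l[\mathbf w_\nu](s)$ is a nonzero power series in $(\nu,\epsilon)$ for every $s\in\mathcal I^+$. By compactness again, for some $a\ge1$, each of these series has a nonzero term of degree at most $a$.

Let $\mathcal P$ be the unit ball of this space, put $M=(3a+1)(2l+3)$, and fix $N\ge M$. Constants may now depend on $N$.

*Choice of $\nu$ and $\epsilon$.* The smooth function $\hat\Delta(s,\nu,\epsilon):=\Delta_l[\hat w](s)$ has the same Taylor terms in $(\nu,\epsilon)$ up to degree $a$. Hence there is a small ball $\mathcal B$ about $(\nu,\epsilon)=0$ with the following property. For each $s\in\mathcal I^+$, a derivative of $\hat\Delta(s,\cdot)$ of some order $j\le a$, in some unit direction, has modulus at least $1/C$ throughout $\mathcal B$.

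We use the sublevel set estimate (Carbery et al., 1999): if $|g^{(j)}|\ge\kappa>0$ on an interval, with $j\ge1$, then $\{|g|\le\delta\}$ has length at most $C_j(\delta/\kappa)^{1/j}$. By Fubini's theorem, for each $s$ and small $\bar\epsilon$,
$$
\operatorname{meas}\{(\nu,\epsilon)\in\mathcal B:\ \hat\Delta(s,\nu,\epsilon)\le\bar\epsilon^{5a}\}\le C\bar\epsilon^5,
$$
the set being empty if $j=0$.

Take a grid of mesh $\bar\epsilon^2$ in $\mathcal I^+$. The union of these sets over the grid has measure at most $C\bar\epsilon^3$. The part of $\mathcal B$ with $\epsilon\in[\bar\epsilon-\bar\epsilon^2,\bar\epsilon]$ has measure at least $\bar\epsilon^2/C$. It therefore contains a point $(\nu,\epsilon)$ with $\hat\Delta>\epsilon^{5a}$ on the whole grid. As $\mathcal K_l$ is bounded, its smallest singular value is at least $\epsilon^{3a}$ there.

*The Gramian.* Let $s\in\mathcal I$. Since $v\ge1/C$ on $\mathcal I^+$, there is a $t_0\in[0,1/4]$ for which $\varphi_{t_0}s$ is a grid point. For a unit vector $\eta$, put $g(t)=G(t,s)^{\mathsf T}\eta$. By (6) and (7),
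$$
\partial_t^jG=(-1)^j\,\Xi^{-1}B_j(\varphi_ts).
$$
So $g^{(l+1)}$ is uniformly bounded, and the Taylor polynomial of $g$ of degree $l$ at $t_0$ has a coefficient of norm at least $\epsilon^{3a}/C$.

Take $h=\epsilon^{3a+1}$. Scaling and the equivalence of norms on polynomials of degree $l$ give, for small $\epsilon$,
$$
\|g\|_{L^2(t_0,t_0+h)}\ge\epsilon^{3a}h^{l+1/2}/C-Ch^{l+3/2}\ge2h^{l+3/2}.
$$
The weight in (7) is at least $1/2$ on this interval. Hence $\eta^{\mathsf T}W_0(s)\eta\ge h^{2l+3}=\epsilon^M$. ∎

### A.4 Proof of Proposition 2

*Set-up.* In Case I, take $\mathcal I\subset\operatorname{int}\mathcal S$ with $[0,1]$ in its interior, and put $\chi_0=1$.

In Case II, choose for $i\in\{\alpha,\omega\}$ a gain $K_i$ making $A_i(s):=A(c(s))+B(\Pi c(s))K_i$ Hurwitz at the corresponding end. There are $L\ge1$, $P_i\succ0$, $0<\mu\le1/(4L)$ and $0<\delta<1/4$ such that
$$
\|e^{LA_i(s)}\|<\tfrac14,\qquad A_i(s)P_i+P_iA_i(s)^{\mathsf T}\prec-5\mu P_i \tag{A.5}
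$$
whenever $s$ is at distance at most $2\delta$ from that end. Take smooth $\chi_i\in[0,1]$, equal to one within $\delta$ of the end and zero beyond $2\delta$. Put $\chi_0=1-\chi_\alpha-\chi_\omega$ and $\mathcal I=[\delta,1-\delta]$.

In both cases, take $M$ from Proposition 1, set $N=8M$, and choose $\nu,\epsilon$ as there. The functions $\hat w$, $\varphi_t$, $\Xi^{\pm1}$, $G$ and $W_0$ are smooth in all variables up to $\epsilon=0$. Their derivatives are thus uniformly bounded, and (8) gives $\|W_0^{-1}\|_{\mathcal C^3(\mathcal I)}\le C\epsilon^{-4M}$.

*A right inverse.* Consider matrix solutions of
$$
\partial_tX=\hat A(\varphi_ts)X+\hat B(\varphi_ts)U,\qquad X(0,s)=I_n. \tag{A.6}
$$
For $s\in\mathcal I$, the input $U_0=-(1-t/L)G^{\mathsf T}W_0^{-1}$ gives a solution with $X_0(L,s)=0$. In Case II, the feedback $U_i=K_iX_i$ gives $\|X_i(L,s)\|\le1/4$ on the support of $\chi_i$, for small $\epsilon$.

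The combination $(X,U)=\sum_j\chi_j(s)(X_j,U_j)$ also solves (A.6). Its terminal value $X(L,\cdot)$ has norm at most $1/4$, is uniformly bounded in $\mathcal C^3$, and vanishes in Case I.

For $g\in\mathcal C^3([0,1],\mathbb R^n)$, define
$$
\begin{aligned}
(\mathcal G_0g)(s)&=\int_0^L\operatorname{col}(X,U)(t,\varphi_{-t}s)\,g(\varphi_{-t}s)\,dt,\\
(\mathcal Tg)(s)&=X(L,\varphi_{-L}s)\,g(\varphi_{-L}s).
\end{aligned}
$$
In Case I, $g$ is first extended to $\mathcal I$ by a fixed bounded linear extension operator. Let $\mathcal Lh:=\epsilon v\Pi h'-J(\hat w)h$. Differentiating
$$
\Pi(\mathcal G_0g)(\varphi_ts)=\int_{t-L}^tX(t-\tau,\varphi_\tau s)\,g(\varphi_\tau s)\,d\tau
$$
at $t=0$, and using (A.6), gives $\mathcal L\mathcal G_0g=g-\mathcal Tg$.

As $\epsilon\to0$, the map $\varphi_{-L}$ tends to the identity in $\mathcal C^3$. So, for $j\le3$,
$$
\|(\mathcal Tg)^{(j)}\|_\infty\le\tfrac13\|g^{(j)}\|_\infty+C\sum_{i<j}\|g^{(i)}\|_\infty.
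$$
Hence $\|\mathcal T\|\le1/2$ in the equivalent norm $\sum_j\kappa^j\|g^{(j)}\|_\infty$, for a small $\kappa>0$ independent of $\epsilon$. The operator $\mathcal G:=\mathcal G_0(\mathrm{Id}-\mathcal T)^{-1}$ therefore satisfies
$$
\mathcal L\mathcal G=\mathrm{Id},\qquad \|\mathcal G\|_{\mathcal C^3\to\mathcal C^3}\le C\epsilon^{-4M}.
$$

*The nonlinear equation.* The residual $\hat g:=\epsilon v\Pi\hat w'-F(\hat w)$ is $O(\epsilon^{8M+1})$ in $\mathcal C^3$. Put $Q(h)=F(\hat w+h)-F(\hat w)-J(\hat w)h$. For small $h,\tilde h\in\mathcal C^3$,
$$
\|Q(h)-Q(\tilde h)\|_{\mathcal C^3}\le C\big(\|h\|_{\mathcal C^3}+\|\tilde h\|_{\mathcal C^3}\big)\|h-\tilde h\|_{\mathcal C^3}.
$$
The curve $w_\star=\hat w+\mathcal Gg$ solves (4) if $g=Q(\mathcal Gg)-\hat g$. On the ball of radius $2\|\hat g\|_{\mathcal C^3}$, the right-hand side has Lipschitz constant at most $C\epsilon^{-8M}\epsilon^{8M+1}=C\epsilon$. It is thus a contraction of that ball, and its fixed point gives
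$$
\|w_\star-\hat w\|_{\mathcal C^3}\le C\epsilon^{4M+1}. \tag{A.7}
$$
This implies (9).

In Case II, the points $s=0,1$ are fixed by $\varphi_t$, and $\hat g$ vanishes there. The maps $\mathcal G_0$, $\mathcal T$ and $Q$ all preserve this property, so $w_\star=c$ at both ends. ∎

### A.5 Proof of Lemma 3

Fix $\bar w\in\mathcal E$. Write a small piece of the leaf through $\Pi\bar w$ as $\{\zeta=0\}$, with $\zeta$ a submersion into $\mathbb R^k$. As $f$ and the $b_i$ are tangent to it, $D\zeta(x)F(w)=\Gamma(w)\zeta(x)$ for a smooth matrix $\Gamma$. At any point of $\mathcal E':=\mathcal E\cap\{\zeta=0\}$, differentiation gives
$$
D\zeta\,J=\Gamma\,D\zeta\,\Pi.
$$
So $D\zeta$ maps $\Pi\ker J$ into $\ker\Gamma$, and $\operatorname{Im}J$ into $\operatorname{Im}\Gamma$. By (2), these two images span $\mathbb R^k$. Consequently,
$$
\mathbb R^k=\ker\Gamma\oplus\operatorname{Im}\Gamma,\qquad D\zeta\,\Pi(T\mathcal E)=\ker\Gamma,\qquad D\zeta\,\Pi(\mathcal D)=0.
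$$

Let $P$ project onto $\ker\Gamma(\bar w)$ along $\operatorname{Im}\Gamma(\bar w)$. Near $\bar w$, the map $P\zeta:\mathcal E\to\ker\Gamma(\bar w)$ is a submersion and $\Gamma+P$ is invertible. Since $\Gamma\zeta=0$ on $\mathcal E$, the zero set of this submersion is $\mathcal E'$.

Thus $\mathcal E'$ is a submanifold, with tangent space $\{h\in\ker J:\ D\zeta\,\Pi h=0\}$. This is **N1** for the restricted system. The space in **N2** for the restricted system is contained in $\mathcal D$ and has dimension at least $m$, so it equals $\mathcal D$.

Finally, $\mathcal D$ is tangent to $\mathcal E'$, so a horizontal path through $\bar w$ stays locally in $\mathcal E'$. Applying this at each point of $c$ proves the lemma. ∎

### A.6 Proof of Theorem 1

If $c$ is realizable, then (3) and Taylor's theorem give
$$
\Pi c'(s)=TF(w_T(Ts))+O(1/T)=T\,J(c(s))\big(w_T(Ts)-c(s)\big)+O(1/T).
$$
Letting $T\to\infty$ shows that $\Pi c'(s)\in\operatorname{Im}J(c(s))$. So $c$ is horizontal.

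Conversely, let $c$ be horizontal. Under a), accessibility persists on a small extension of $c$. Apply Proposition 2 in Case I with $\bar\epsilon=1/T$, and put $w_T(t)=w_\star(\epsilon t)$. Since $1-1/T\le\epsilon T\le1$, (9) implies (3).

Under b), Lemma 3 places $\Pi c$ in a leaf $\mathcal N$. As $B$ has full rank, $\Pi$ is injective on $\ker J$, so $\Pi c$ is immersed. The normal exponential map of this curve, slightly extended, is a local diffeomorphism $\Theta$ from a neighborhood of $[0,1]\times\{0\}\subset\mathbb R^{\dim\mathcal N}$ into $\mathcal N$, with $\Theta(s,0)=\Pi c(s)$. By Lemma 3, case a) applies to the pullback of (1) under $\Theta$. Mapping the resulting motions forward preserves (3). ∎

### A.7 Proof of Theorem 2

If (1) is analytic, local controllability forces the leaf through $\Pi c(0)$ to be open. By the Chow–Rashevskii theorem, every point of $c$ is joined to $c(0)$ by a piecewise smooth horizontal path. Lemma 3 then puts $\Pi c$ in this leaf. In either case, therefore, (1) is accessible on a neighborhood of $\Pi c$.

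Apply the Chow–Rashevskii theorem in small connected open subsets of $\mathcal E$ covering $c$. This gives a piecewise smooth horizontal path $\tilde c$, with the same ends as $c$ and arbitrarily close to it. It solves $\tilde c'=P_{\mathcal D}(\tilde c)g$, where $P_{\mathcal D}$ is the orthogonal projector onto $\mathcal D$ and $g=\tilde c'$. Replacing $g$ by a smooth $L^1$-approximation gives a smooth horizontal path arbitrarily close to $c$.

By Theorem 1a), there are thus motions $w_T$ with $\sup_t\|w_T(t)-c(t/T)\|$ arbitrarily small. By local controllability, we can prepend a motion from $\Pi c(0)$ to $\Pi w_T(0)$ that stays within $\delta$ of $c(0)$, and append a similar one at the other end. Let $\vartheta$ be constant on these two pieces and affine in between. ∎

### A.8 Proof of Proposition 3

Let $\bar w$ be the point. The controllable subspace of $(A,B)$ is always contained in $\operatorname{Im}J$, and by (10) they coincide at $\bar w$. Choose smooth inputs $\upsilon_1,\dots,\upsilon_{n-d}$ on $[0,1]$ whose linearized responses at time one form a basis of $\operatorname{Im}J(\bar w)$. Let $\operatorname{End}(w,\eta)$ be the state of (1) at time one, starting from $x$ under the input $u+\sum_i\eta_i\upsilon_i$.

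Parameterize $\mathcal E$ near $\bar w=w_e(0,0)$ as $w_e(y,z)$, with $(y,z)\in\mathbb R^m\times\mathbb R^d$ and $dy$ injective on $\mathcal D_{\bar w}$. The columns of $\Pi\partial_zw_e$ then span a complement of $\operatorname{Im}J(\bar w)$. By the implicit function theorem,
$$
\operatorname{End}(w,\eta)=\Pi w_e(y,z) \tag{A.8}
$$
determines $(\eta,z)$ smoothly from $(w,y)$ near $(\bar w,0)$. Every state near $\Pi\bar w$ can therefore be steered, by a small motion, to a nearby equilibrium. By the same argument for $-F$, it can also be reached from one. It remains to connect nearby equilibria.

For $w\in\mathcal E$, let $S_h(w)$ be the equilibrium given by (A.8) with $y=y(w)+h$. At $h=0$ we have $\eta=0$ and $S_0(w)=w$. Put $X_i=\partial_{h_i}S_h|_{h=0}$. Differentiating (A.8) shows that $\Pi X_i(w)$ lies in the controllable subspace at $w$, hence in $\operatorname{Im}J(w)$. Since the $dy(X_i)$ form the standard basis, $X_1,\dots,X_m$ is a frame of $\mathcal D$.

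Let $w^1,w^2$ lie in a small connected neighborhood of $\bar w$ in $\mathcal E$. By the bracket condition and the orbit theorem (Agrachev and Sachkov, 2004, Ch. 5), some composition of flows within that neighborhood,
$$
\Psi(t)=e^{t_kX_{i_k}}\circ\dots\circ e^{t_1X_{i_1}}(w^1),
$$
is a submersion at a point $t^*$ with $\Psi(t^*)=w^2$.

Replace each flow $e^{\tau X_i}$ by the $j$-fold iterate of $S_h$, where $h$ is $\tau/j$ times the $i$th unit vector. This is a consistent Euler scheme, so the resulting continuous maps $\Psi_j$ converge to $\Psi$ uniformly near $t^*$. Brouwer's theorem, applied on a slice on which $\Psi$ is a diffeomorphism, shows that $\Psi_j$ takes the value $w^2$ for large $j$. Each step is an exact motion of (1), staying within $O(1/j)$ of the equilibrium from which it starts. ∎

### A.9 Proof of Theorem 3

*a)* Under accessibility, apply Proposition 2 in Case II. On equilibria, $u$ is a smooth function of $x$, so $\Pi c$ is an embedding. Hence so is the $\mathcal C^1$-close curve $x_\star$, which gives **P1** and **P4**. The remaining properties hold by construction.

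In the analytic case, first restrict to the leaf as in A.6. At each end, the tangent space of the leaf is $A$-invariant and contains $\operatorname{Im}B$. A Hurwitz matrix $A+BK$ thus restricts to it, so the ends remain linearly stabilizable.

*b)* We keep the notation of A.4, and define
$$
\Lambda(W,Y):=\rho W'-\hat AW-W\hat A^{\mathsf T}-\hat BY-Y^{\mathsf T}\hat B^{\mathsf T}.
$$
The identity $G(t,\varphi_hs)=\Xi(h,s)G(t+h,s)$ and an integration by parts in (7) give, on all of $[0,1]$,
$$
\Lambda\big(W_0,-\tfrac12\hat B^{\mathsf T}\big)=\frac1L\int_0^LGG^{\mathsf T}dt\succeq4\mu W_0.
$$
Put $k=M+1$. By (A.5) and Young's inequality,
$$
\Lambda(\chi_i^kP_i,\chi_i^kK_iP_i)\succeq\big(5\mu\chi_i^k-C\epsilon|\chi_i'|\chi_i^{k-1}\big)P_i\succeq4\mu\chi_i^kP_i-C\epsilon^k|\chi_i'|^kI_n.
$$
The last term is supported in $\mathcal I$, where (8) absorbs it. With sums over $i\in\{\alpha,\omega\}$, the pair
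$$
W=W_0+\sum_i\chi_i^kP_i,\qquad Y=-\tfrac12\hat B^{\mathsf T}+\sum_i\chi_i^kK_iP_i
$$
therefore satisfies $\Lambda(W,Y)\succeq3\mu W$ and $\epsilon^MI_n\preceq W\preceq CI_n$.

Put $R=W^{-1}$, $K=YR$ and $A_{cl}=\hat A+\hat BK$. Then $\|K\|\le C\epsilon^{-M}$, $\|R\|_{\mathcal C^2}\le C\epsilon^{-3M}$, and
$$
\rho R'+A_{cl}^{\mathsf T}R+RA_{cl}\preceq-3\mu R. \tag{A.9}
$$

Let $e=x-x_\star(s)$, $h(x,s)=e^{\mathsf T}R(s)e$ and $V(x)=\min_sh(x,s)$. Then
$$
\operatorname{dist}(\mathcal O,x)^2/C\le V(x)\le\epsilon^{-M}\operatorname{dist}(\mathcal O,x)^2. \tag{A.10}
$$
On $\mathfrak T=\{V<\epsilon^{8M}\}$, every minimizer has $\|e\|\le C\epsilon^{4M}$. As $x_\star$ is uniformly bi-Lipschitz, all $s$ satisfying this bound lie in one interval on which $\|e\|=O(\epsilon^{4M})$. On that interval,
$$
\partial_s^2h=2x_\star'^{\mathsf T}Rx_\star'+O(\epsilon^M)\ge1/C.
$$
So the minimizer $p(x)$ is unique and locally Lipschitz on $\mathfrak T$, and $p(x_\star(s))=s$.

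Let $x(t)$ be a closed-loop solution with $x(0)\in\mathfrak T$, and put $s(t)=\varphi_t(p(x(0)))$. Then $V(x(t))\le h(x(t),s(t))$, with equality at $t=0$. At that instant, (11), **P5** and (A.7) give
$$
\dot e=A_{cl}e+O(\epsilon^{3M}\|e\|).
$$
By (A.9), the upper Dini derivative of $V$ is at most $-3\mu V+C\epsilon^{2M}\|e\|^2\le-2\mu V$. Thus $\mathfrak T$ is forward invariant. By (A.10), it contains all states within $\epsilon^{5M}$ of $\mathcal O$, and (12) follows for small $\epsilon$. ∎

### A.10 Proof of Corollary 1

At a rest state, $[A-\lambda I_n,B]$ has full row rank exactly when
$$
\mathbf B_u^\perp(\lambda^2\mathbf M+D\mathbf G) \tag{A.11}
$$
does. Taking $\lambda=0$ shows that $\Phi_0$ defines an arc $c$ of regular equilibria. Since (A.11) is even in $\lambda$, linear stabilizability implies linear controllability. So the system is accessible at the ends and, by Lemma 3, along $c$. Theorem 3 now applies.

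The first half of **P5** gives $x_\star=\operatorname{col}(\Phi,\rho\Phi')$. The vector $\operatorname{col}(0,v\Phi_0',0)$ solves (A.1) for $k=1$ and is orthogonal to $\ker J$, so it equals $w_1$. Hence (9) gives the expansion of $\Phi$. Multiplying (13) by $\mathbf B_u^\perp$ and collecting the terms in $\epsilon^2$ gives (14). ∎

### A.11 Proof of Proposition 4

On $\theta=-\psi(\zeta)$, the row (A.11) is
$$
[\lambda^2\mathbf M_{21}+m_bg,\ \ \lambda^2\mathbf M_{22}+m_bg\kappa]. \tag{A.12}
$$
It is nonzero for $\lambda=0$, so the whole curve lies in $\mathcal Q$. It vanishes for some $\lambda\in\mathbb C$ exactly when $\alpha_0=0$. As it is even in $\lambda$, this proves the first claim.

On a closed frame, $\|\vec\sigma\|^2$ has a minimum, at which $1+\kappa\,\vec\sigma\cdot\vec n\ge0$. By (15), $\alpha_0>0$ there. Being analytic, $\alpha_0$ has finitely many zeros.

Corollary 1 gives the maneuver. The contact force is a continuous function of $(x,u)$, and it is purely normal, of size $m_bg$, at each rest state. For small $\epsilon$ it therefore stays inside the friction cone. ∎

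### A.12 Proof of Proposition 5

*Nondegeneracy.* Since the ball is homogeneous, $R_f$, $\vec\sigma$ and their velocities form a ten-dimensional reduced system that does not involve $R_b$. Its rest states are regular, because tilting the frame produces any tangential gravity force. They form a circle bundle over $\Sigma$, and $\mathcal E$ is the product of this bundle with $SO(3)$. In particular, $\mathcal E$ is connected.

By (16), the three rows of $J$ belonging to $R_b$ are combinations of those belonging to $\vec\sigma$. Thus $\operatorname{rank}J=10$ and **N1** holds. Moreover, $\operatorname{Im}J$ consists of the tangent vectors satisfying (16). So $\mathcal D$ consists of the rolling directions together with rotation of the frame about the vertical. It has rank three, which is **N2**.

*Brackets.* An orbit of the rolling distribution of two surfaces is five-dimensional if their Gaussian curvatures differ somewhere on it (Agrachev and Sachkov, 2004, Ch. 24). Every orbit here projects onto the whole frame, so this is the case. By analyticity, $\mathcal D$ is bracket generating.

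*The rank test.* At a minimum of $\|\vec\sigma\|^2$ we have $\vec\sigma=h\vec n$, with $1+\kappa_ih\ge0$. Take the frame's angular acceleration as the input. Let $\xi_i$ be the displacements of the ball along the principal directions, and $\theta_i$ the corresponding tilts. By d'Alembert's principle, the reduced linearization consists of a double integrator for rotation about the vertical, and of the two decoupled systems
$$
\Big(m_b+\frac{J_b}{r_b^2}\Big)\ddot\xi_i-\Big(m_bh+\frac{J_b}{r_b}\Big)\ddot\theta_i+m_bg(\theta_i+\kappa_i\xi_i)=0,\qquad i=1,2,
$$
with inputs $\ddot\theta_i$. Each has the form (A.12) with $\alpha_0>0$, and so is controllable.

Controllability of the reduced linearization is invariant under rotation about the vertical. It therefore holds off a proper analytic subset $\Sigma_0\subset\Sigma$. There the full Kalman matrix has rank at least ten, so (10) holds and Proposition 3 applies.

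Finally, join the two rest states by a path in $\mathcal E$ made of pieces that each lie in one coordinate chart, with junctions off $\Sigma_0$. Apply Theorem 2 to each piece. The contact constraints hold by continuity, as in A.11, since the twisting torque vanishes at rest. ∎

### A.13 Proof of Proposition 6

For $y\in\mathbb R$ and $z_1,z_2\in\mathbb C$, consider $\ddot y=u$ and
$$
\begin{aligned}
\dot z_1&=a_1(y)z_1+\beta(y)^2\dot y^2+\chi(y)\dot y,\\
\dot z_2&=a_2(y)z_2+\beta(-y)^2\dot y^2+\chi(y)\dot y.
\end{aligned}
$$
The smooth functions $a_j:\mathbb R\to\mathbb C\setminus\{0\}$ and $\beta,\chi:\mathbb R\to\mathbb R$ are chosen so that

- $a_1=a_2$ and $\chi=0$ on $[-3,3]$;
- $a_j=-1$ on $[-3,-1]$, and $a_j=1$ on $[1,3]$;
- $\beta$ is supported in $[-3,-2]$ and has integral one;
- $a_1(\pm4)=\mathrm i$, $a_2(\pm4)=2\mathrm i$ and $\chi(\pm4)=1$.

The equilibria with $|y|\le4$ and $\dot y=u=z_j=0$ are regular, since $a_j\ne0$. The two ends are linearly controllable by the Hautus test.

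Each of the three theorems would give a motion from $y<-3$ to $y>3$ on which $|z_j|<1/2$, and on which $y$ never decreases by as much as one. Let $[t_0,t_3]$ be an interval on which $y$ goes from $-3$ to $3$ within $[-3,3]$. Let $t_1$ be the first time in it with $y=-1$, and $t_2$ the last with $y=1$.

On $[t_0,t_1]$ we have $a_j=-1$, and $z_2$ is unforced. By the Cauchy–Schwarz inequality,
$$
1=\Big(\int_{t_0}^{t_1}\beta(y)\dot y\,dt\Big)^2\le\int_{t_0}^{t_1}e^{t-t_0}\beta(y)^2\dot y^2\,dt=e^{t_1-t_0}z_1(t_1)-z_1(t_0).
$$
Hence $e^{t_1-t_0}|z_1(t_1)|>1/2>e^{t_1-t_0}|z_2(t_1)|$. The same argument, backward in time on $[t_2,t_3]$, gives $|z_2(t_2)|>|z_1(t_2)|$.

On $[t_1,t_2]$, however, $|y|<2$. There $z_1$ and $z_2$ solve the same homogeneous scalar linear equation, which preserves the order of their moduli. This is a contradiction. ∎
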